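# MINIMAX UNFOLDING OF SPHERE SIZES FROM BINNED LINEAR SECTIONS WHEN THE LARGEST RADIUS IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Spektor-Lord-Willis problem, the mean integrated square error has minimax rate $n^{-2a/(2a+3)}$ over the small Sobolev-type ellipsoids of smoothness $a>1/2$ introduced by Dudek and Szkutnik. These classes fix the largest sphere radius exactly. We enlarge them by an unknown dilation and amplitude, and find the minimax rate for every growing number $N$ of optimally placed interval bins. The known rate survives if and only if $a\le 3/2$, and it then requires more bins. For $a>3/2$, the best rate is $(n\log n)^{-1/2}$. If $a>3/2$ and $Nn^{-1/(2a+1)}\to\infty$, we also find the exact constant, and show that bins equally spaced in the squared radius are asymptotically optimal among all partitions into $N$ measurable cells. Linear estimators cannot converge faster than $n^{-1/4}$.

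*Key words and phrases:* Discretization, exact minimax constant, Poisson inverse problem, stereology, unknown support.

## 1. Introduction

Let spheres be scattered in an opaque body, with centres forming a homogeneous Poisson process and with independent radii not exceeding one. Write $u$ for the density of the radii, multiplied by the mean number of centres per unit volume. A line probe cuts a chord from each sphere that it meets. The half-lengths of the chords form a Poisson process on $[0,1]$ with intensity

$$2ny\int_y^1u(x)\,dx,\tag{1.1}$$

where $n$ is proportional to the length of the probe. The recovery of $u$ is known as the Spektor-Lord-Willis (SLW) problem.

Dudek and Szkutnik (2008), henceforth DS08, estimated $f(x)=u(x)/x$ in $L^2([0,1],x\,dx)$ over ellipsoids $\mathcal F_{a,C}$ with $a>1/2$ and $C$ small. Building on Johnstone and Silverman (1991), they showed that a linear estimator attains the rate $n^{-2a/(2a+3)}$ from $N\gtrsim n^{1/(2a+3)}$ bin counts. Their lower bound had $n\log n$ in place of $n$. They suggested that the boundary restrictions, among them the vanishing of (1.1) at $y=1$, might give nonlinear estimators a logarithmic advantage. Szkutnik (2010) ruled this out by removing the logarithm. Later, Ćmiel (2012) treated Besov balls with wavelets, and Ćmiel, Szkutnik and Wojdyła (2018) constructed rate minimax kernel estimators over restricted Sobolev classes.

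Our starting point is that $f(1)$ is bounded away from zero on $\mathcal F_{a,C}$. The class therefore asserts that the largest radius is *exactly* one, whereas an experimenter usually has only an approximate value. We determine how far the results of DS08 extend when the largest radius and the amplitude of $f$ may be anywhere in $[1-\delta,1]$, for a fixed $\delta>0$, however small. With $N\to\infty$ optimally placed interval bins, the minimax risk is shown to be of order

$$n^{-\frac{2a}{2a+3}}+N^{-a-\frac12}+(nL)^{-\frac12},\qquad L=\log\Big(2+n^{-\frac1{2a+1}}\min\{N,\sqrt n\}\Big).\tag{1.2}$$

Smoothness beyond $a=3/2$ thus improves the rate only as far as $(n\log n)^{-1/2}$. If $a>3/2$ and $L\to\infty$, we obtain the exact constant and prove that no partition into $N$ measurable cells can lower it. The logarithm in (1.2) comes from the linear vanishing of (1.1), and only nonlinear estimators can reach this rate. In this sense, the mechanism suspected in DS08 does operate once the largest radius is unknown.

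The normalization $\sqrt{n\log n}$ is classical for the endpoint of a linearly vanishing density observed without grouping. See Woodroofe (1972) and Ibragimov and Has'minskii (1981) for translation families, and Hall (1982) for partly specified tails. For size extremes in planar sections see, e.g., Hlubinka (2003). Goldenshluger, Tsybakov and Zeevi (2006) located a jump from indirect observations in white noise, where the noise does not vanish at the jump and the rates are different. To our knowledge, neither the unfolding risk nor the effect of binning has been determined for an unknown largest radius.

The enlarged class is described in Section 2. Lower bounds are derived in Section 3, where the main tool is a bound on the information that an arbitrary partition retains about an endpoint. The estimator and the main theorem are given in Section 4, and consequences for the choice of bins in Section 5.

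## 2. Change of Variable, Discretization and Classes of Functions

Put $\omega_\nu=(2\nu+1)\pi/2$. The class $\mathcal F_{a,C}$ of DS08 consists of the functions $2\sum_{\nu\ge0}f_\nu\sin(\omega_\nu x^2)$ with $f_0=1$ and $\sum_{\nu\ge1}(2\nu+1)^{2a}f_\nu^2\le C^2$. Throughout, $a>1/2$, $C>0$, $0<\delta<1$, and

$$\rho:=C\Big[\sum_{\nu\ge1}(2\nu+1)^{-2a}\Big]^{1/2}<1.\tag{2.1}$$

The main theorem of DS08 assumes $\rho<2/\pi$. We work with

$$\mathcal F^*=\big\{x\mapsto Df(x/R)\mathbf 1_{[0,R]}(x):\ f\in\mathcal F_{a,C},\ D,R\in[1-\delta,1]\big\}.$$

The free amplitude $D$ was already recommended in Section 5 of DS08.

Let $t=x^2$ and $F(t)=f(\sqrt t)$. Then $\int_0^1f^2x\,dx=\frac12\int_0^1F^2dt$. The squared half-lengths of the chords form a Poisson process with intensity $nG/2$, where $G(t)=\int_t^1F(s)\,ds$. We use the $t$ scale from now on, and identify $f$ with $F$ or $G$.

The data are the counts in the cells of a fixed measurable partition $\mathcal B$ of $[0,1]$. The minimax risk, over all estimators based on these counts, is

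$$\mathcal M_n(\mathcal B)=\inf_{\hat F}\sup_{f\in\mathcal F^*}\mathrm E_f\,\frac12\int_0^1(\hat F-F)^2dt.$$

The bins of DS08 become the partition $\mathcal B_N$ into $N$ intervals of equal length. We assume that $N=N(n)\to\infty$, and allow $N=\infty$, which stands for unbinned data. With $L$ as in (1.2), set

$$h_0=n^{-1/(2a+1)},\qquad k=\lceil a\rceil+1,\qquad \sigma_c=\Big(\frac2{cnL}\Big)^{1/2}.$$

Note that $L\to\infty$ if and only if $Nh_0\to\infty$. Bounds are meant for large $n$. Their implicit constants depend only on $a,C,\delta$ and, when one has been fixed, on the interior shape introduced below.

A *shape* is a function $U(s)=2\sum_\nu f_\nu\sin\omega_\nu s$, $s\in\mathbb R$, such that

$$1-\delta\le f_0\le1,\qquad\sum_{\nu\ge1}(2\nu+1)^{2a}f_\nu^2\le C^2f_0^2.\tag{2.2}$$

Let $V(s)=\int_s^1U=2\sum_\nu f_\nu\omega_\nu^{-1}\cos\omega_\nu s$. A member of $\mathcal F^*$ is specified by a shape and an endpoint $\theta=R^2\in[(1-\delta)^2,1]$ through

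$$F=\bar F\mathbf 1_{[0,\theta]},\quad G=\bar G\mathbf 1_{[0,\theta]},\qquad \bar F(t)=U(t/\theta),\quad \bar G(t)=\theta V(t/\theta).$$

The jump of $F$ at $\theta$ has height $c=U(1)$. Define also the moving average $\bar G_N(t)=N\int_{t-1/(2N)}^{t+1/(2N)}\bar G$. The next two lemmas are proved in the Appendix.

**Lemma 1.** *The following hold uniformly over $\mathcal F^*$.*

*a. The shapes are uniformly equicontinuous, $|U|\le c^*:=2(1+\rho)$, and $c\ge c_*:=2(1-\delta)(1-\rho)$. Moreover, $G(t)\asymp\theta-t$ on $[0,\theta]$.*

*b. For $0<h\le1$, one can write $\bar G=G_{\rm lo}+G_{\rm hi}$, where*

$$\|G_{\rm hi}\|_\infty+h\|G_{\rm hi}'\|_\infty+h^{k+1}\|G_{\rm lo}^{(k+1)}\|_\infty\lesssim h^{a+1/2},\tag{2.3}$$

$$\|G_{\rm hi}'\|_{L^2(0,2)}+h^k\|G_{\rm lo}^{(k+1)}\|_{L^2(0,2)}\lesssim h^a.\tag{2.4}$$

*c. Part b also holds for $\bar G_N$. Furthermore, $\bar G_N(\theta)=0$, and $\bar G_N'(t)=-c+o(1)$ as $|t-\theta|+1/N\to0$.*

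Call a shape *interior* if its series is finite and all the inequalities in (2.2) are strict. Interior shapes have jumps arbitrarily close to $c^*$. Indeed, $U(1)=2\sum(-1)^\nu f_\nu$, so one takes $f_0$ close to one and a long initial segment of the other coefficients proportional to $(-1)^\nu(2\nu+1)^{-2a}$.

For a fixed interior shape, write $F_\theta$ and $G_\theta$ to display the endpoint. Since $V(1)=0$,

$$\|G_{\theta+\tau}-G_\theta\|_\infty\lesssim|\tau|.\tag{2.5}$$

Let $\Theta$ be the middle third of $[(1-\delta)^2,1]$. Fix a $C^\infty$ function $\kappa$ with values in $[0,1]$, equal to one on $(-\infty,1/2]$ and to zero on $[1,\infty)$. As is customary in lower bounds for tail parameters, we move the endpoint while leaving the intensity unchanged away from it.

**Lemma 2.** *Fix an interior shape. There is $\gamma>0$ such that, for $\theta\in\Theta$, all small $h>0$, and $|\tau|+|z|\le\gamma h^{a+1/2}$, the function*

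$$G^{\tau,z}(t)=G_\theta(t)+[G_{\theta+\tau}(t)-G_\theta(t)]\,\kappa\Big(\frac{\theta-t}h\Big)+z\,\kappa'\Big(\frac{\theta-t}h\Big)$$

*corresponds to a member $F^{\tau,z}$ of $\mathcal F^*$. For $t\ge\theta-h/2$, one has $F^{\tau,z}(t)=F_{\theta+\tau}(t)$.*

## 3. Lower Bounds for the Risk

Szkutnik (2010) proved that, for $a>1/2$ and small $C$, every estimator based on the unbinned process has maximal risk $\gtrsim n^{-2a/(2a+3)}$ over $\mathcal F_{a,C}$. Since $\mathcal F^*$ contains $\mathcal F_{a,C'}$ for all $C'\le C$,

$$\mathcal M_n(\mathcal B)\gtrsim n^{-2a/(2a+3)}\quad\text{for every }\mathcal B.\tag{3.1}$$

The second term in (1.2) arises because a shift of the endpoint can be hidden inside one bin.

**Proposition 1.** *If $\mathcal B$ consists of at most $N<\infty$ intervals, then $\mathcal M_n(\mathcal B)\gtrsim N^{-a-1/2}$.*

**Proof.** Fix an interior shape and put $h=|\Theta|/(2N)$. Some bin contains an interval $(\theta-h,\theta+h)\subset\Theta$. Take $\tau=\gamma'h^{a+1/2}$ and $z=h^{-1}\int(G^{\tau,0}-G_\theta)$. By (2.5), $|z|\lesssim\tau$, so Lemma 2 applies if $\gamma'>0$ is small.

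The difference $G^{\tau,z}-G_\theta$ vanishes outside the chosen bin, and it has integral zero because $\int\kappa'=-1$. The two functions thus give the same distribution of the counts. On $(\theta,\theta+\tau)$, however, $F_\theta=0$ while $F^{\tau,z}=c+o(1)$. Their squared distance is therefore $\gtrsim\tau$, and the triangle inequality completes the proof. ∎

For the third term, we must control cells of arbitrary form. A partition can be tailored to one value of $\theta$, so we bound the Fisher information on average over $\theta$. Barnes, Han and Özgür (2020) bounded the information in quantized data under moment conditions on the score. Here the score has infinite variance, and a direct argument is used.

**Lemma 3.** *Let measurable sets $B_1,\dots,B_N$ partition an interval of length $\eta$, and let $h>0$. With $0/0=0$,*

$$\int_{\mathbb R}\sum_{j=1}^N\frac{|B_j\cap[\theta-h,\theta]|^2}{\int_{B_j}(\theta-t)_+dt}\,d\theta\le\eta\Big[\log\Big(1+\frac{2Nh}\eta\Big)+2\Big].$$

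**Proof.** Consider a cell $B$ of measure $p>0$, and put $A(\theta)=\int_B(\theta-t)_+dt$. Then $A'(\theta)=|B\cap(-\infty,\theta]|$, which lies between $|B\cap[\theta-h,\theta]|$ and $p$. Since $0\le A''\le1$ almost everywhere, $A\ge(A')^2/2$. By Fubini's theorem, the contribution of $B$ is at most

$$\int_B\int_t^{t+h}\frac{A'(\theta)}{A(\theta)}\,d\theta\,dt=\int_B\log\frac{A(t+h)}{A(t)}\,dt\le\int_B\log\Big(1+\frac{2hp}{A'(t)^2}\Big)dt.$$

The map $A'$ carries Lebesgue measure on $B$ to Lebesgue measure on $[0,p]$. The last integral is therefore

$$\int_0^p\log\Big(1+\frac{2hp}{s^2}\Big)ds\le\int_0^p\Big[\log\Big(1+\frac{2h}p\Big)+2\log\frac ps\Big]ds=p\log\Big(1+\frac{2h}p\Big)+2p.$$

Sum over the cells and apply Jensen's inequality with weights $|B_j|/\eta$. ∎

**Proposition 2.** *Let $L\to\infty$. For any sequence of partitions $\mathcal B$ into at most $N$ measurable cells, and for unbinned data if $N=\infty$,*

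$$\liminf_{n\to\infty}\sqrt{nL}\,\mathcal M_n(\mathcal B)\ge\frac{2(1+\rho)^{3/2}}{\sqrt\pi}.$$

**Proof.** Fix an interior shape with jump $c$, and a number $T>1$. We use Lemma 2 with $h=h_0$, $z=0$ and $\tau=\sigma_cv$, where $|v|\le T$. This is allowed because $h_0^{a+1/2}=n^{-1/2}$ and $\sigma_c=o(n^{-1/2})$. The point $\theta\in\Theta$ will be chosen according to the partition.

*Linearization.* Put

$$S(t)=\Big[V\Big(\frac t\theta\Big)+\frac t\theta U\Big(\frac t\theta\Big)\Big]\kappa\Big(\frac{\theta-t}{h_0}\Big)\mathbf 1\{t\le\theta-n^{-1/2}\}.$$

The bracket is $\partial_\theta G_\theta(t)$, and $0\le S\le(c+o(1))\mathbf 1_{[\theta-h_0,\theta-n^{-1/2}]}$. The function $G^{\tau,0}-G_\theta-\tau S$ is $O(\tau^2)$ for $t\le\theta-n^{-1/2}$. By (2.5), it is $O(|\tau|)$ for $|t-\theta|\le n^{-1/2}$, and it vanishes elsewhere. Hence

$$n\int|G^{\tau,0}-G_\theta-\tau S|\lesssim n\tau^2+\sqrt n\,|\tau|\to0,\tag{3.2}$$

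uniformly in $|v|\le T$. The total variation distance between two Poisson processes is at most the $L^1$ distance between their intensities. So replacing $G^{\tau,0}$ with $G_\theta+\tau S$ changes the law of the data by $o(1)$ in total variation.

In this linearized model, the data are a Poisson process $\Pi$ on the set of cells (on $[0,1]$ if there is no binning), with mean measure $(1+v\varepsilon)\,d\mu_0$. Here $\mu_0(B)=\frac n2\int_BG_\theta$ and $\varepsilon(B)=\sigma_c\int_BS/\int_BG_\theta$, while $\varepsilon=\sigma_cS/G_\theta$ in the unbinned case. By Lemma 1a,

$$\sup|\varepsilon|\lesssim\sigma_c\sqrt n\to0.\tag{3.3}$$

*Choice of $\theta$.* We claim that $\theta$ can be chosen so that

$$\int\varepsilon^2d\mu_0\le1+o(1).\tag{3.4}$$

If $N>\sqrt n$, any $\theta\in\Theta$ will do, since the Schwarz inequality gives

$$\int\varepsilon^2d\mu_0\le\frac1{cL}\int\frac{S^2}{G_\theta}\le\frac{1+o(1)}L\log(h_0\sqrt n).$$

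If $N\le\sqrt n$, take an interval $I\subset\Theta$ of length $1/L$. For $t,\theta\in I$ we have $G_\theta(t)=(c+o(1))(\theta-t)_+$. Whenever $[\theta-h_0,\theta]\subset I$, it follows that

$$\int\varepsilon^2d\mu_0=\frac1{cL}\sum_{B\in\mathcal B}\frac{(\int_BS)^2}{\int_BG_\theta}\le\frac{1+o(1)}L\sum_{B\in\mathcal B}\frac{|B\cap[\theta-h_0,\theta]|^2}{\int_{B\cap I}(\theta-t)_+dt}.$$

Such $\theta$ fill an interval of length $(1-o(1))/L$. By Lemma 3, applied to the sets $B\cap I$, the last sum is at most $(1+o(1))[\log(1+2Nh_0L)+2]=(1+o(1))L$ for one of them. This proves (3.4).

*The limit experiment.* It suffices to consider subsequences along which $\int\varepsilon^2d\mu_0\to\iota\in[0,1]$. Under $v=0$, the likelihood ratio satisfies, uniformly in $|v|\le T$,

$$\log\mathcal L(v)=v\int\varepsilon\,d(\Pi-\mu_0)-\frac{v^2}2(1+o(1))\int\varepsilon^2d\Pi.\tag{3.5}$$

By (3.3) and an expansion of the characteristic function, the first integral converges in law to $N(0,\iota)$. The second tends to $\iota$ in probability, since its variance $\int\varepsilon^4d\mu_0$ tends to zero.

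*The Bayes risk.* Give $v$ the uniform prior on $[-T,T]$. Let $r_n$ be the Bayes risk for estimating the function $s\mapsto\mathbf 1\{s\le v\}$ under squared $L^2(-T,T)$ loss. Uniformly in $|s|,|v|\le T$,

$$F^{\sigma_cv,0}(\theta+\sigma_cs)=c\,\mathbf 1\{s\le v\}+o(1).$$

Minkowski's inequality thus gives

$$\mathcal M_n(\mathcal B)\ge\tfrac12c^2\sigma_c\,(r_n-o(1)).\tag{3.6}$$

Bayes rules take values in $[0,1]$, so their loss is bounded by $2T$. By (3.2), $r_n$ may be computed in the linearized model with an error $o(1)$. Integrating the posterior variance, we get

$$r_n=\int_{-T}^T\mathrm E_0\frac{X_s^-X_s^+}{X_s^-+X_s^+}\,ds+o(1),\qquad X_s^-=\int_{-T}^s\frac{\mathcal L(v)}{2T}dv,\quad X_s^+=\int_s^T\frac{\mathcal L(v)}{2T}dv.$$

By (3.5) and Fatou's lemma, $\liminf r_n$ is at least the Bayes risk for the observation $v\sqrt\iota+\zeta$, where $\zeta\sim N(0,1)$. Since $\iota\le1$, this is at least the Bayes risk for $X=v+\zeta$.

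Given $X$, the posterior is $N(X,1)$ truncated to $[-T,T]$. As $T\to\infty$, we have $T-|X|\to\infty$ in probability. By Fatou's lemma again, the lower limit of this last Bayes risk is at least $\int\Phi(1-\Phi)=\pi^{-1/2}$, where $\Phi$ is the standard normal distribution function. Thus (3.6) yields $\liminf\sqrt{nL}\,\mathcal M_n(\mathcal B)\ge c^{3/2}/\sqrt{2\pi}$. It remains to let $c\to c^*$. ∎

Linear methods are known to be suboptimal for spatially inhomogeneous functions (cf. Donoho and Johnstone (1998)). Here the dilations of a single shape suffice. Call an estimator *linear* if $\hat F=w_0+\sum_iw(T_i)$, where the $T_i$ are the observed squared half-lengths, $w_0\in L^2(0,1)$, and $w:[0,1]\to L^2(0,1)$ is measurable. This covers all estimators that are affine in bin counts, including that in Theorem 1 of DS08.

**Proposition 3.** *Every linear estimator has maximal risk $\gtrsim n^{-1/4}$ over $\mathcal F^*$.*

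**Proof.** Fix an interior shape, and suppose that $\mathrm E_\theta\|\hat F-F_\theta\|_2^2\le r<\infty$ for all $\theta$. The variance at $\theta=1$ is $\frac n2\int\|w\|_2^2G_1$, so $\int_0^{\max\Theta}\|w(t)\|_2\,dt\lesssim\sqrt{r/n}$. Put $\tau=n^{-1/4}$. By averaging, there is an interval $[\theta-\tau,\theta+\tau]\subset\Theta$ over which the integral of $\|w\|_2$ is $\lesssim\tau\sqrt{r/n}$.

The second difference $G_{\theta+\tau}-2G_\theta+G_{\theta-\tau}$ is $O(\tau)$ on this interval, $O(\tau^2)$ to its left, and zero to its right. The second difference of $\mathrm E_\theta\hat F=w_0+\frac n2\int wG_\theta$ therefore has norm $\lesssim n\tau^2\sqrt{r/n}=\sqrt r$. That of $F_\theta$ has norm $\gtrsim\sqrt\tau$. Each bias has norm at most $\sqrt r$, and hence $r\gtrsim\tau$. ∎

## 4. The Estimator and its Asymptotic Risk

We use the partition $\mathcal B_N$. Unbinned data are first binned with $N=n$, which leaves $L$ and the order of (1.2) unchanged. Let $t_j=(j-1/2)/N$ be the bin centres, $n_j$ the counts, and $Y_j=2Nn_j/n$. Let $J$ be the index of the last nonempty bin. For a large integer $K\ge4$, depending only on $k$, put

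$$m=\lceil Nn^{-1/2}\log n\rceil,\qquad M=\max\{Km,\lceil Nh_0/L\rceil\},\qquad h=M/N,$$

$$q=\lceil Nn^{-1/(2a+3)}\rceil,\qquad\ell=q/N,\qquad\sigma=\sigma_{c^*}.$$

If there are no observations, or if $J\le M+(k+1)q$, set $\hat F=0$. Otherwise, the endpoint and the smooth part are estimated separately.

*The endpoint.* Let $\hat P$ minimize

$$\sum_{j=m}^M\frac1j\big[Y_{J-j}-P(j/M)\big]^2$$

over polynomials $P$ of degree at most $k$. Let $\hat x$ be the smallest minimizer of $|\hat P|$ on $[-1,1]$, and put $\hat\theta=t_J-h\hat x$.

*The smooth part.* Let $I_i=((i-1)\ell,i\ell]$ and $i^*=\lfloor(J-1)/q\rfloor$. The blocks $I_1,\dots,I_{i^*}$ lie to the left of bin $J$. For $i\le i^*+4$, put $i'=\min\{i,i^*-k\}$. Let $P_i$ be the polynomial of degree at most $k$ whose integrals over $I_{i'},\dots,I_{i'+k}$ equal $2/n$ times the counts in these blocks. It is uniquely determined, because a polynomial with all these integrals zero has $k+1$ zeros. On $I_i$, let $\tilde F$ be $-P_i'$ truncated to $[-c^*,c^*]$. Beyond $I_{i^*+4}$, put $\tilde F=0$.

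The estimator is

$$\hat F(t)=\tilde F(t)\,\Phi\Big(\frac{\hat\theta-t}\sigma\Big),\qquad\hat f(x)=\hat F(x^2).\tag{4.1}$$

The edge is smoothed in order to get the right constant. In the normal limit experiment of Proposition 2, a sharp edge at $X$ has risk $\sqrt{2/\pi}$, whereas the smoothed edge has risk $1/\sqrt\pi$.

**Theorem 1.** *Let $a>1/2$, $0<\delta<1$ and $N\to\infty$, with $N=\infty$ allowed, and assume (2.1).*

*a. One has*

$$\mathcal M_n(\mathcal B_N)\asymp n^{-2a/(2a+3)}+N^{-a-1/2}+(nL)^{-1/2}.$$

*The estimator (4.1) attains this rate, and no partition into $N$ intervals gives a smaller order.*

*b. If $a>3/2$ and $Nn^{-1/(2a+1)}\to\infty$, then*

$$\mathcal M_n(\mathcal B_N)\sim\frac{2(1+\rho)^{3/2}}{\sqrt{\pi nL}}.$$

*The estimator (4.1) attains this constant, and no partition into $N$ measurable cells gives a smaller one.*

**Proof.** Proposition 2 gives the lower bound in b. For a, it suffices to consider subsequences along which $Nh_0$ either tends to infinity or is bounded. In the first case, use (3.1) and Propositions 1 and 2. In the second, $N^{-a-1/2}\gtrsim n^{-1/2}\gtrsim(nL)^{-1/2}$, so (3.1) and Proposition 1 suffice.

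The upper bounds are proved in five steps.

*1. Conditioning.* Let $\Omega=\{|t_J-\theta|\le2m/N\}$. This event occurs whenever an observation falls in $[\theta-m/N,\theta]$. By Lemma 1a, $\mathrm P(\Omega^c)\le\exp(-b\log^2n)$ for some $b>0$. Since $|\hat F|\le c^*$, the contribution of $\Omega^c$ to the risk is negligible.

From now on, expectations are conditional on a value of $J$ compatible with $\Omega$. All bounds are uniform in that value and in $f\in\mathcal F^*$. Since $h,\ell\to0$, we have $J>M+(k+1)q$. The conditioning involves only bin $J$ and later bins, and the earlier bins lie in $[0,\theta]$. So the counts $n_j$, $j<J$, remain independent Poisson variables, with

$$\mathrm EY_j=\bar G_N(t_j),\qquad\operatorname{Var}Y_j=2N\bar G_N(t_j)/n.$$

In particular, Lemma 1c gives

$$\operatorname{Var}Y_{J-j}=\frac{2c+o(1)}n\,(j+O(m)),\qquad m\le j\le M.\tag{4.2}$$

*2. The least squares weights.* Put $x_j=j/M$ and $H=\sum_{j=m}^M1/j$. Then $H=\log(M/m)+O(1)$, $H\ge\log K$, and

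$$M/m\asymp\max\big\{1,\ h_0L^{-1}\min(N,\sqrt n/\log n)\big\}.$$

If $N>\sqrt n/\log n$, then $L\asymp\log n$. Hence $H=L+O(\log(2+L))$ in all cases. So $H\asymp L$, and $H\sim L$ if $L\to\infty$. Also,

$$h_0/L\le h\lesssim N^{-1}+h_0/L.\tag{4.3}$$

The Gram matrix has entries $\Gamma_{il}=\sum_jx_j^{i+l}/j$, $0\le i,l\le k$. Thus $\Gamma_{00}=H$, and $\Gamma_{il}=1/(i+l)+O(1/K)$ otherwise. The matrix $(1/(i+l))_{1\le i,l\le k}$ is positive definite. For large $K$, the corresponding block of $\Gamma$ has a bounded inverse, and its Schur complement is $H+O(1)\ge H/2$. Block inversion gives

$$(\Gamma^{-1})_{00}=H^{-1}+O(H^{-2}),\qquad(\Gamma^{-1})_{0l}=O(H^{-1}),\qquad(\Gamma^{-1})_{il}=O(1)\quad(i,l\ge1).$$

The coefficient of $x^i$ in $\hat P$ is therefore $\sum_jw_{ij}Y_{J-j}$, where

$$w_{0j}=\frac{1+O(H^{-1}+x_j)}{Hj},\qquad w_{ij}=O\Big(\frac1{Hj}+\frac1M\Big)\quad(i\ge1).\tag{4.4}$$

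It follows that $\sum_j|w_{ij}|\lesssim1$ for all $i$. By (4.2), every coefficient has variance $O(1/n)$.

*3. The endpoint.* Put $x_\theta=(t_J-\theta)/h$ and $\xi=\hat P(x_\theta)$. Note that $|x_\theta|\le2m/M$, which is at most $1/2$ and is $O(1/H)$.

Decompose $\bar G_N$ as in (2.3), and let $Q$ be the Taylor polynomial of degree $k$ of $x\mapsto G_{\rm lo}(t_J-hx)$ at zero. On $[-1,1]$, $Q$ and $Q'$ approximate $x\mapsto\bar G_N(t_J-hx)$ and its derivative within $O(h^{a+1/2})$. Least squares reproduces $Q$, so by (4.4) the coefficients of $\mathrm E\hat P-Q$ are $O(h^{a+1/2})$. Lemma 1c and (4.3) now give

$$|\mathrm E\xi|\lesssim N^{-a-1/2}+n^{-1/2}L^{-a-1/2},\qquad\mathrm E\hat P'=(c+o(1))h\ \text{ on }[-1,1].\tag{4.5}$$

Since $x_\theta=O(1/H)$, (4.4) shows that $\xi=\sum_jv_jY_{J-j}$ with $v_j=[1+O(H^{-1}+x_j)]/(Hj)$. Both $\sum_jx_j/j$ and $\sum_jm/j^2$ are bounded, so (4.2) yields

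$$\operatorname{Var}\xi=\frac{2c+o(1)}{nH^2}\,(H+O(1)).\tag{4.6}$$

Fix $0<\epsilon<c_*/2$, and let $\mathcal E$ be the event that $\hat P'\ge(c-\epsilon)h$ on $[-1,1]$. On $\mathcal E$, the polynomial $\hat P$ is increasing on $[-1,1]$, so $\hat P(\hat x)$ lies between $0$ and $\xi$. Consequently,

$$|\hat\theta-\theta|\le\frac{|\xi|}{c-\epsilon}+2h\mathbf 1_{\mathcal E^c}.\tag{4.7}$$

By (4.5) and Chebyshev's inequality, $\mathrm P(\mathcal E^c)\lesssim(\epsilon^2nh^2)^{-1}$. The last term in (4.7) thus has expectation $O(\epsilon^{-2}Ln^{-2a/(2a+1)})$, which is $o(\sigma)$ because $a>1/2$. From (4.5)–(4.7),

$$\mathrm E|\hat\theta-\theta|\lesssim N^{-a-1/2}+(nL)^{-1/2}.\tag{4.8}$$

*4. The smooth part.* For a function $\Psi$, let $\mathcal D\Psi$ denote, on $I_i$, the derivative of the polynomial of degree at most $k$ that has the same integrals as $\Psi$ over $I_{i'},\dots,I_{i'+k}$. Let $I_i^+$ be the smallest interval containing these blocks and $I_i$. The intervals $I_i^+$ lie in $[0,2]$, have length $O(\ell)$, and have bounded overlap.

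By scaling, $\|\mathcal D\Psi\|_{L^2(I_i)}\lesssim\ell^{-1}\|\Psi\|_{L^2(I_i^+)}$. Also, $\mathcal D\Psi=\Psi'$ for polynomials of degree at most $k$. Taylor's formula with integral remainder then gives

$$\|\mathcal D\Psi-\Psi'\|_{L^2(I_i)}\lesssim\ell^{\,l}\|\Psi^{(l+1)}\|_{L^2(I_i^+)},\qquad l\in\{0,k\}.$$

Before truncation, $\tilde F$ has mean $-\mathcal D\bar G$. Use (2.4) at the scale $\ell$, with $l=0$ for $G_{\rm hi}$ and $l=k$ for $G_{\rm lo}$. This bounds the integrated squared bias by $O(\ell^{2a})$.

Each estimated block integral has variance $O(\ell/n)$ and enters $P_i'$ with a coefficient $O(\ell^{-2})$. The integrated variance is therefore $O(n^{-1}\ell^{-3})$. Truncation does not increase the error, since $|\bar F|\le c^*$. Finally, $m\le q$ and $t_J\le(i^*+1)\ell$ imply $\theta+\ell\le(i^*+4)\ell$. Hence

$$\mathrm E\int_0^{\theta+\ell}(\tilde F-\bar F)^2\lesssim n^{-2a/(2a+3)}+N^{-2a}.\tag{4.9}$$

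*5. The risk.* Put $e(t)=\Phi((\hat\theta-t)/\sigma)-\mathbf 1\{t\le\theta\}$. For $t\le\theta+\ell$, we have $\hat F-F=(\tilde F-\bar F)\Phi((\hat\theta-t)/\sigma)+\bar Fe$. For $t>\theta+\ell$, we have $\hat F-F=\tilde Fe$. By Lemma 1a,

$$|\hat F-F|\le|\tilde F-\bar F|\mathbf 1\{t\le\theta+\ell\}+(c+o(1))|e|+c^*|e|\mathbf 1\{|t-\theta|>\ell\}.\tag{4.10}$$

Further, $\int_{\mathbb R}e^2=\sigma\Lambda((\hat\theta-\theta)/\sigma)$, where, for $\zeta\sim N(0,1)$,

$$\Lambda(d)=\int_{\mathbb R}\big[\Phi(d-s)-\mathbf 1\{s\le0\}\big]^2ds=\mathrm E|d+\zeta|-\pi^{-1/2}.$$

This is the usual formula for the continuous ranked probability score (cf. Gneiting and Raftery (2007)). It holds because the integrand equals $|\Phi(d-s)-\mathbf 1\{s\le0\}|-\Phi(d-s)[1-\Phi(d-s)]$. The function $\Lambda$ is even, increasing in $|d|$, and Lipschitz with constant one. In particular, $\int e^2\le\sigma+|\hat\theta-\theta|$. Since $N^{-2a}\le N^{-a-1/2}$, (4.8)–(4.10) prove a.

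Now let $a>3/2$ and $L\to\infty$. Then $Nh_0\ge\exp(L)-2$, so $N^{-a-1/2}=n^{-1/2}(Nh_0)^{-a-1/2}=o(\sigma)$. The right-hand side of (4.9) is therefore $o(\sigma)$. Also, $|\hat\theta-\theta|\le2h=o(h_0)=o(\ell)$ and $\sigma=o(\ell)$, which gives $\int_{|t-\theta|>\ell}e^2=o(\sigma)$. Since $\mathrm E\int e^2=O(\sigma)$, Minkowski's inequality applied to (4.10) yields

$$\mathrm E\,\frac12\int_0^1(\hat F-F)^2\le\frac{c^2\sigma}2\,\mathrm E\Lambda\Big(\frac{\hat\theta-\theta}\sigma\Big)+o(\sigma).\tag{4.11}$$

By (4.5) and (4.6), $\xi/(c\sigma)$ has mean $o(1)$ and variance $y+o(1)$, where $y=c^*/c\in[1,c^*/c_*]$. It is a linear combination of independent Poisson counts with coefficients $O(N/(nHm\sigma))=o(1)$. It is therefore asymptotically normal, and its second moment is bounded. Use (4.7) and the properties of $\Lambda$, and then let $\epsilon\to0$. With $\zeta'$ an independent copy of $\zeta$, we obtain

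$$\mathrm E\Lambda\Big(\frac{\hat\theta-\theta}\sigma\Big)\le\mathrm E\Lambda(\sqrt y\,\zeta')+o(1)=\frac{\sqrt{2(1+y)}-1}{\sqrt\pi}+o(1)\le\frac y{\sqrt\pi}+o(1).$$

The right-hand side of (4.11) is thus at most

$$\frac{(c^*)^2\sigma}{2\sqrt\pi}+o(\sigma)=\frac{2(1+\rho)^{3/2}+o(1)}{\sqrt{\pi nL}},$$

which proves b. ∎

## 5. Consequences for the Choice of Bins

When the largest radius is known, $N\asymp n^{1/(2a+3)}$ bins suffice for the optimal rate. Over $\mathcal F^*$, the best risk from that many interval bins has order $n^{-(2a+1)/(4a+6)}$. This is polynomially larger than the unbinned minimax risk for every $a>1/2$. By Proposition 3, so is the risk of any linear estimator, whatever the binning.

For $1/2<a\le3/2$, the rate $n^{-2a/(2a+3)}$ can be recovered from interval bins if and only if

$$N\gtrsim n^{4a/[(2a+1)(2a+3)]}.$$

For $a>3/2$, that rate cannot be recovered even from unbinned data, since

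$$\mathcal M_n(\mathcal B_\infty)\sim2(1+\rho)^{3/2}\Big[\frac{4a+2}{\pi(2a-1)\,n\log n}\Big]^{1/2}.$$

In this range, suppose that $N=n^{\beta+o(1)}$ with $\beta>1/(2a+1)$. The ratio of the best risk from $N$ measurable cells to the unbinned minimax risk then tends to

$$\Big[\frac{2a-1}{(4a+2)\min\{\beta,1/2\}-2}\Big]^{1/2}.$$

Every such $\beta$ gives the optimal rate, but the optimal constant requires $\beta\ge1/2$, however large $a$ is.

The estimator (4.1) uses $a$ and $C$, and adaptation to them is not studied here. We have not determined the constants outside the range of Theorem 1b, nor the best rate for cells other than intervals when $N=O(n^{1/(2a+1)})$.

## Appendix

**Proof of Lemma 1.** By the Schwarz inequality, $\sum_{\nu\ge1}|f_\nu|\le\rho f_0$, which gives the bounds for $|U|$ and $c$. The same inequality shows that the tails of $\sum|f_\nu|$ tend to zero uniformly, which gives equicontinuity. As in Lemma 1 of DS08, the bound $|\cos\omega_\nu s|\le(2\nu+1)\cos\omega_0s$ on $[0,1]$ implies

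$$\big|V(s)-2f_0\omega_0^{-1}\cos\omega_0s\big|\le2\rho f_0\omega_0^{-1}\cos\omega_0s.$$

Hence $V(s)\asymp1-s$, and a follows.

For b, let $G_{\rm lo}$ collect the terms of $\bar G$ with $2\nu+1\le1/h$. Since $\sum_{\nu\ge0}(2\nu+1)^{2a}f_\nu^2\le1+C^2$, the Schwarz inequality gives, for $l=0,1$,

$$\sum_{2\nu+1>1/h}(2\nu+1)^{l-1}|f_\nu|\lesssim h^{a+1/2-l},\qquad\sum_{2\nu+1\le1/h}(2\nu+1)^k|f_\nu|\lesssim h^{a-k-1/2}.$$

These bounds yield (2.3). The interval $(0,2)$ is covered by a bounded number of periods of $\bar G$, so Parseval's equality yields (2.4).

For c, averaging multiplies the $\nu$th cosine term of $\bar G$ by $(\sin x)/x$, where $x=\omega_\nu/(2N\theta)$. These factors are at most one in modulus, so the preceding bounds persist. Every cosine term vanishes at $\theta$. Finally, $-\bar G_N'$ is the moving average of $\bar F$, and the last assertion follows from equicontinuity. ∎

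**Proof of Lemma 2.** For $W=2\sum_\nu\alpha_\nu\sin\omega_\nu s$, write $|W|_b^2=\sum_{\nu\ge0}(2\nu+1)^{2b}\alpha_\nu^2$. Since $U$ is interior, $U+W$ is a shape whenever $|W|_a$ is small enough.

Let $Z\in C^\infty[0,1]$ vanish near one and have a smooth even extension at zero, and expand $W=-Z'$ in the sine basis. Repeated integration by parts in the coefficients of $W$ produces no boundary terms. Bessel's inequality thus gives $|W|_0\lesssim\|Z'\|_2$ and $|W|_k\lesssim\|Z^{(k+1)}\|_2$. By Hölder's inequality,

$$|W|_a\lesssim\|Z'\|_2^{1-a/k}\,\|Z^{(k+1)}\|_2^{a/k}.\tag{A.1}$$

Put $\vartheta=\theta+\tau$. For small $h$, we have $|\tau|\le h/4$, and $\vartheta$ is an admissible endpoint. The difference

$$G^{\tau,z}(t)-G_\vartheta(t)=[G_\theta(t)-G_\vartheta(t)]\Big[1-\kappa\Big(\frac{\theta-t}h\Big)\Big]+z\,\kappa'\Big(\frac{\theta-t}h\Big)$$

vanishes for $t\ge\theta-h/2$, which proves the last assertion of the lemma. Near zero, it equals the even function $\theta V(t/\theta)-\vartheta V(t/\vartheta)$. It can therefore be written as $\vartheta Z(t/\vartheta)$ on $[0,\vartheta]$, with $Z$ as above.

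On $[0,\theta-h/2]$, the function $G_\theta-G_\vartheta$ and its first $k+1$ derivatives are $O(|\tau|)$. The derivatives of the cutoff are supported in an interval of length $h/2$. By Leibniz's rule,

$$\|Z^{(l)}\|_2\lesssim(|\tau|+|z|)\,h^{1/2-l},\qquad1\le l\le k+1.$$

Then (A.1) gives $|W|_a\lesssim(|\tau|+|z|)h^{-a-1/2}\le\gamma$. For small $\gamma$, the function $U+W$ is a shape, and with the endpoint $\vartheta$ it produces $G^{\tau,z}$. ∎
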